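# Bregman Spatial Clustering Below the Root-$n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Sang (2026) showed that a generalized posterior built from a Bregman loss and a spanning-tree prior recovers a spatial partition at rate $n^{-1/2}\log^{a}n$ for any $a>1/2$. The minimax rate over their class of partitions is no better than $n^{-1/2}$. We show that every fixed member of the class can nevertheless be recovered faster. We keep the collapsed Bregman score and the tree cuts, and let the interfaces cross the mesh at random positions under a bending penalty. With no additional assumption on the data, the posterior finds the number of regions and contracts at a rate $r_n=o(n^{-1/2})$ satisfying $\sum_n nr_n^4<\infty$. This summability condition cannot be improved by any procedure. The rate remains $o(n^{-1/2})$ when the responses have only $p>2$ moments. Under exponential moments it adapts to piecewise $C^\beta$ boundaries, $1<\beta\le2$, without logarithmic loss. The cluster representatives satisfy the same Bernstein–von Mises theorem as they would if the partition were known. Finally, we prove that the original prior cannot pass $n^{-1/2}$ by refining its mesh, even for a straight boundary.

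*Keywords:* Bernstein–von Mises theorem, generalized Bayes, Jones beta numbers, posterior contraction, uniform spanning tree.

## 1 Introduction

Spatial clustering divides a domain into contiguous regions with homogeneous responses. Cutting the edges of a random spanning tree gives a convenient prior on such partitions (Teixeira et al., 2019; Luo et al., 2021). Huang and Sang (2025) placed the tree on a square mesh and proved posterior contraction in a Gaussian regression model. Huang, Peng and Sang (2026) improved that rate by learning which mesh blocks to merge. Bhattacharyya and Sang (2026), hereafter BS, replaced the Gaussian likelihood by an exponentiated Bregman loss, which covers compositions, counts, networks and positive-definite matrices. Their main result, Theorem 2, gives recovery of the number of regions and the partition rate
$$
\rho_n\asymp n^{-1/2}\log^{\alpha_0+(1+\alpha_b)/2}n,\qquad \alpha_0,\alpha_b>0 .
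$$

The literature on noisy images suggests that only the logarithm can be removed. The assumptions of BS allow Lipschitz boundaries, for which the minimax rate is $n^{-1/2}$. Faster rates are known under additional smoothness. The minimax rate for $C^\beta$ boundaries is $n^{-\beta/(1+\beta)}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Up to logarithms, it is attained adaptively by wedgelets when $\beta\le2$ (Donoho, 1999), and by Bayesian and Gibbs posteriors for one star-shaped region (Li and Ghosal, 2017; Syring and Martin, 2020).

A minimax lower bound, however, lets the least favorable boundary change with $n$, whereas the theorem of BS concerns a fixed partition. Brown, Low and Zhao (1997) studied this distinction in function estimation. It matters here because a misclassified area of order $n^{-1/2}$ can bias a cluster mean by as much as its standard error. To ignore the partition error when making inference on the representatives, one wants a rate $o(n^{-1/2})$.

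Our main contribution is to obtain such a rate for every partition allowed by BS, and to determine how large the gain can be. Under their assumptions on the data, the posterior contracts at a rate satisfying
$$
r_n=o(n^{-1/2}),\qquad \sum_n n\,r_n^4<\infty .
$$
Conversely, given any procedure and any nonincreasing sequence satisfying this summability condition, there is an admissible fixed partition at which the procedure converges more slowly than that sequence. We also remove the fixed bound on the number of clusters, treat responses with only $p>2$ moments, and prove an oracle Bernstein–von Mises theorem. These results use a modified partition prior, and we show that retuning the original prior cannot give them. To our knowledge, no earlier result gives a rate below $n^{-1/2}$ under these boundary assumptions.

Several ingredients come from earlier work. We draw interfaces as in marching-cubes contouring (Lorensen and Cline, 1987). Local straight edges are the basis of wedgelets, and a joint model for their orientations appears in Romberg et al. (2003). The gain over $n^{-1/2}$ comes from the traveling salesman theorem of Jones (1990), whose connection with multiscale line dictionaries is discussed by Donoho and Huo (2002). The stochastic argument combines description-length penalties (Barron and Cover, 1991) with the coarse-graining used for greedy lattice animals (Cox et al., 1993; Martin, 2002).

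Section 2 defines the model, Section 3 states the contraction results, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2 Methodology

**Data structure and general setup.** We observe $(s_i,X_i)$, $i=1,\dots,n$. The location $s_i$ lies in $\mathcal D=[0,1]^2$, and $X_i$ represents the response in a $d$-dimensional inner-product space $\mathcal V$. We write $|\cdot|$ for area or cardinality. Constants $c,C>0$ do not depend on $n$ and may change between occurrences.

### 2.1 Generalized Bayesian model with Bregman loss

The response model is that of BS. Let $\Phi$ be a strictly convex generator, differentiable on an open convex set $\mathcal U\subseteq\operatorname{dom}\Phi$, and put
$$
D_\Phi(x,\mu)=\Phi(x)-\Phi(\mu)-\langle\nabla\Phi(\mu),x-\mu\rangle .
$$
The cluster representatives are a priori independent with density $q_0$ on $\mathcal U$. For a learning rate $\tau>0$, a set $C$ of observations has collapsed score
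$$
M_\tau(C)=\int_{\mathcal U}\exp\Big\{-\tau\sum_{i\in C}D_\Phi(X_i,\mu)\Big\}q_0(\mu)\,d\mu .
$$
If the centroid $\bar X_C$ belongs to $\mathcal U$, then (Banerjee et al., 2005)
$$
\sum_{i\in C}D_\Phi(X_i,\mu)=\sum_{i\in C}D_\Phi(X_i,\bar X_C)+|C|\,D_\Phi(\bar X_C,\mu). \tag{1}
$$

### 2.2 Spatial partition prior

**Marked tree cuts.** Let $\mathbb K_n$ be the set of powers of two in $[n^{1/4},n^{1/2}]$. For $K\in\mathbb K_n$, consider the grid graph on $\mathcal D\cap K^{-1}\mathbb Z^2$. Its $K^2$ closed bounded faces are called *squares*. Let $\sigma$ be a partition of the vertices into $k$ connected classes, and let $\partial\sigma$ be the set of *cut edges*, those joining different classes. Write $Q_K(\sigma)$ for the probability that deleting $k-1$ uniformly chosen edges from a uniform spanning tree produces $\sigma$.

Each cut edge $e$ carries a *mark* $a_e$. This is an affine function on $\mathbb R^2$ that is integer-valued on $K^{-1}\mathbb Z^2$ and satisfies $\max_{\mathcal D}|a_e|\le n^2$. We call $\omega=(K,\sigma,(a_e))$ a *configuration*.

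**The induced domain partition.** Trim a fraction $1/n$ from each end of a cut edge $e$. Let $x_e$ minimize $|a_e|$ on what remains, taking the midpoint if $a_e$ is constant there.

A square with no cut edge is assigned to the class of its corners. Any other square $f$ has at least two cut edges. We join their points $x_e$ by segments to the average of those points, which is interior to $f$. The segments divide $f$ into sectors. Each sector contains at least one corner, all its corners have the same class, and it is assigned to that class.

This defines a partition $\pi=\{D_1,\dots,D_k\}$ of $\mathcal D$ into connected polygons, and a partition $\mathcal P(\pi)=\{C_1,\dots,C_k\}$ of the observations. The union of the segments is denoted by $I(\omega)$.

**Prior weights.** For distinct cut edges $e,e'$ of a square $f$, define the bending
$$
\mathrm{bend}(e,e')=\min_{\pm}\max_f|a_e\pm a_{e'}| .
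$$
Summing over all such unordered pairs, define the description length
$$
L(\omega)=kK+|\partial\sigma|+\sum\mathrm{bend}(e,e').
$$
Fix a tail index $p\in(2,\infty]$ and put $t_K=(n/K^2)^{1/p}$. Thus $1\le t_K\le n^{1/4}$, with $t_K=1$ when $p=\infty$. The prior is
$$
\Pi_n(\omega)\propto\frac{\lambda_n^k}{k!}\,Q_K(\sigma)\exp\{-\gamma t_KL(\omega)\},\qquad\omega\in\Omega_n, \tag{2}
$$
where $\Omega_n$ consists of the configurations with $L(\omega)\le\sqrt n\log n$ and $\min_j|D_j|\ge n^{-1/5}$. The generalized posterior, whose dependence on the data is suppressed, is
$$
\Pi_{\tau,n}(\omega)\propto\Pi_n(\omega)\prod_{j=1}^kM_\tau(C_j).
$$
The closed-form scores and conjugate updates of BS apply unchanged.

## 3 Posterior Contraction Theory

**Theoretical framework and assumptions.** The true partition $\pi_0=\{D_{1,0},\dots,D_{k_0,0}\}$ is fixed. Its regions are closed and cover $\mathcal D$, with boundary set $\mathcal B_0=\bigcup_{\ell\ne\ell'}(D_{\ell,0}\cap D_{\ell',0})$. Put $U_\ell=D_{\ell,0}\setminus\mathcal B_0$, and let $\mathcal P_0$ be the induced partition of the observations. The mean field $\mu_0$ equals $\mu_{\ell,0}$ on $U_\ell$, and the residuals are $Z_i=X_i-\mu_0(s_i)$.

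**Assumption 1 (Spatial design).**

1. The $s_i$ are i.i.d. with density $p_D$ satisfying $0<p_{\min}\le p_D\le p_{\max}<\infty$.
2. For all small $\nu$, the set $\mathcal B_0$ is covered by at most $C_{\mathcal B}/\nu$ discs of radius $\nu$.
3. For each $\ell$ there is $c_\ell>0$ such that any $s,s'\in D_{\ell,0}$ are joined by a path in $D_{\ell,0}$ whose distance from $\mathcal B_0$ is at least $\min\{\operatorname{dist}(s,\mathcal B_0),\operatorname{dist}(s',\mathcal B_0),c_\ell\}$.
4. Each region has area at least $a_{\min}>0$.

**Assumption 2 (Response regularity).**

1. $X_i\in\operatorname{dom}\Phi$ almost surely, and $\Phi\in C^2(\mathcal U)$.
2. The fixed centers $\mu_{\ell,0}$ are at mutual distances at least $\delta_0>0$.
3. Let $\mathcal K$ be the closed $\eta$-neighborhood of their convex hull, and $\mathcal K_\rho$ the closed $\rho$-neighborhood of $\mathcal K$. For some $\eta,\rho>0$ we have $\mathcal K_\rho\subset\mathcal U$ and $0\prec h_\Phi I\preceq\nabla^2\Phi\preceq\bar h_\Phi I$ on $\mathcal K_\rho$. Also, $D_\Phi(u,\mu)$ is bounded away from zero over $u\in\mathcal K$ and $\|\mu-u\|\ge\rho$.
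4. Given $s_{1:n}$, the $Z_i$ are independent and centered. If $p<\infty$, then $E_0(\|Z_i\|^p\mid s_{1:n})\le\nu_p<\infty$. If $p=\infty$, then $E_0\{\exp(\theta\langle v,Z_i\rangle)\mid s_{1:n}\}\le\exp(\sigma_X^2\theta^2/2)$ for all unit $v$ and $|\theta|\le1/b_X$.

**Assumption 3 (Prior and learning rate).** The learning rate $\tau$ is fixed. The density $q_0$ is fixed, continuous and positive on $\mathcal U$. For large $n$, $n^{4/5}\le\log\lambda_n^{-1}=o(n)$.

The assumptions of BS imply all three with $p=\infty$. We also use their loss functions, namely the partition metric of Huang and Sang (2025),
$$
\epsilon(\pi,\pi_0)=2-\sum_j\max_\ell|D_j\cap D_{\ell,0}|-\sum_\ell\max_j|D_j\cap D_{\ell,0}|,
$$
and its sample version $\epsilon_n$, in which areas are replaced by proportions of observations.

**Boundary flatness.** Put $\mathcal B=\mathcal B_0\cup\partial\mathcal D$. For a square $f$ of side $1/K$, let $f^*$ be the concentric square of side $17/K$. Let $w(f)$ be the width of a thinnest closed strip containing $\mathcal B\cap f^*$, with $w(f)=0$ if that set is empty. For $n\ge4$ define
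$$
b(K)=\sum_fw(f),\qquad r_n=\min_{K\in\mathbb K_n}\Big\{\frac{b(K)}K+\frac{Kt_K}n\Big\}. \tag{3}
$$

**Proposition 1 (Size of the rate).** *Suppose Assumption 1 holds. Put $q=4(p-1)/(p-2)$, with $q=4$ when $p=\infty$.*

1. *We have $r_n=o(n^{-1/2})$ and $\sum_nn^{-1}(\sqrt n\,r_n)^q<\infty$.*
2. *If $p=\infty$, then $r_n$ has a nonincreasing majorant $\bar r_n$ with $\sum_nn\bar r_n^4<\infty$. For each $\delta>0$, the set of $n$ with $r_n>\delta n^{-1/2}(\log n)^{-1/4}$ has logarithmic density zero.*
3. *Let $p=\infty$ and $1<\beta\le2$. If $\mathcal B$ is a finite union of simple regular $C^{1,\beta-1}$ arcs that meet only at endpoints and at nonzero angles, then $r_n=O(n^{-\beta/(1+\beta)})$.*

**Partition contraction.** The following is our main result.

**Theorem 1 (Posterior partition contraction).** *Under Assumptions 1–3 there are constants $\gamma_0\ge1$ and $M<\infty$ with the following property. If $\gamma_0\le\gamma\le\log n$, then with $P_0$-probability tending to one, simultaneously for all $x\in[\gamma r_n,n^{-1/4}]$,*
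$$
\Pi_{\tau,n}\Big[\,|\pi|=k_0,\ \ \epsilon(\pi,\pi_0)\le Mx,\ \ \epsilon_n\{\mathcal P(\pi),\mathcal P_0\}\le Mx\Big]\ \ge\ 1-\exp(-nx).
$$
*The threshold $\gamma_0$ depends only on $\tau$, $d$, $k_0$, the centers, and the constants in Assumptions 1–2. In particular, every fixed $\gamma\ge\gamma_0$ gives contraction at rate $r_n=o(n^{-1/2})$.*

For fixed $\gamma$, taking $x=\rho_n$ gives the radius and the posterior tail bound of BS. Taking $x=\gamma r_n$ gives the new rate. The prior does not use $b(K)$, so the minimax rate in Proposition 1(3) is attained adaptively. A slowly diverging $\gamma$ avoids the threshold $\gamma_0$ at the cost of a factor $\gamma$ in the rate.

**Representative and field contraction.** Match each sampled region to the true region that it overlaps most, and index the representatives accordingly. Any convention may be used when this matching is not a bijection. Let $n_\ell$ and $\bar X_{\ell,0}$ be the number and mean of the responses in the *true* region $\ell$, and put $H_\ell=\nabla^2\Phi(\mu_{\ell,0})$. Write $\mu_\pi(s)$ for the representative of the sampled region containing $s$.

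**Theorem 2 (Oracle Bernstein–von Mises theorem).** *Suppose Assumptions 1–3 hold and $\gamma\ge\gamma_0$ is fixed. The total variation distance between the posterior law of*
$$
\big\{\sqrt{n_\ell}\,(\mu_\ell-\bar X_{\ell,0})\big\}_{\ell\le k_0}
$$
*and $\bigotimes_\ell N\{0,(\tau H_\ell)^{-1}\}$ tends to zero in $P_0$-probability. Moreover, for some $M'<\infty$, the posterior probability that*
$$
\int_{\mathcal D}\big[\|\mu_\pi-\mu_0\|^2+D_\Phi(\mu_0,\mu_\pi)\big]\,p_D\,ds\le M'r_n
$$
*tends to one in $P_0$-probability.*

The representatives therefore contract at rate $n^{-1/2}$, compared with $\rho_n$ in Theorem 3 of BS. Suppose the conditional covariance in region $\ell$ is $(\tau H_\ell)^{-1}$, as it is for Gaussian, Poisson and Wishart responses with the matching generator and learning rate. Then Theorem 2 and the Lyapunov central limit theorem show that equal-tailed credible intervals for linear functions of $\mu_\ell$ have asymptotically exact coverage.

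## 4 Sharpness of the Contraction Rate

**A lower bound for all procedures.** Take $\mathcal V=\mathbb R$, $\Phi(x)=x^2/2$, uniform locations, two regions with centers $0$ and $1$, and standard normal residuals. Let $\mathcal G$ be the set of continuous $g:[0,1]\to[1/4,3/4]$ whose graph has length at most $\sqrt2$. Let $\pi_g$ be the partition of $\mathcal D$ by that graph.

**Theorem 3 (Optimality of the summability condition).** *The models $\pi_g$, $g\in\mathcal G$, satisfy Assumptions 1–2 with $p=\infty$ and common constants. Let $\varepsilon_n>0$ be nonincreasing with $\sum_nn\varepsilon_n^4<\infty$. For every sequence of possibly randomized estimators $\hat\pi_n$, there is a fixed $g\in\mathcal G$ under which*
$$
\epsilon(\hat\pi_n,\pi_g)/\varepsilon_n\longrightarrow\infty\quad\text{in probability}.
$$

A posterior draw is a randomized estimator, so Theorem 3 is the converse of Theorem 1 with Proposition 1(2). The choice $\varepsilon_n=n^{-1/2}(\log n)^{-1/4-\delta}$ shows that the exponent $1/4$ is optimal.

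It also follows that no prescribed rate $a_nn^{-1/2}$ with $a_n\to0$ holds at every partition. To see this, choose a subsequence with $\sum_ia_{n_i}^4<\infty$ and take $\varepsilon_n=\sup_{n_i\ge n}a_{n_i}n_i^{-1/2}$.

**A lower bound for the square-block prior.** The prior of BS cuts a uniform spanning tree on $K\times K$ square blocks, with $\Pr(k)\propto\lambda_n^k/k!$ for $k\le k_{\max}$. A mesh with $K\gg\sqrt n$ has approximation error $o(n^{-1/2})$, but the posterior cannot exploit it.

**Theorem 4 (Saturation of the square-block prior).** *Fix $\tau>0$ and $k_{\max}\ge2$. In the scalar model above, let the residuals be $N(0,1/\tau)$ and let $\mathcal B_0$ be the diagonal $\{x=y\}$. Use the prior of BS with standard normal representatives and any $\lambda_n\in(0,1]$. Let $K\le\exp(\sqrt n)$ be deterministic or have an arbitrary prior. Then, for some $c_*>0$,*
$$
E_0\,\Pi^{\mathrm{BS}}_{\tau,n}\{\epsilon(\pi,\pi_0)\le c_*n^{-1/2}\}\longrightarrow0 .
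$$

## 5 Conclusion

A boundary of finite length between connected regions is nearly straight at most places and scales. A tree-cut prior that uses this fact recovers every partition considered by BS at rate $o(n^{-1/2})$, which makes the partition error negligible for inference on the representatives.

The improvement holds at each fixed partition and, by Theorem 3, cannot be uniform. We have proved optimality of the summability exponent only for $p=\infty$. The design and mixing of samplers for the marks, and a data-driven choice of $\gamma$, are not studied here.

# Supplementary Material

Throughout, $n$ is sufficiently large, and length means one-dimensional Hausdorff measure.

## A Boundary geometry and proof of Proposition 1

The sets $U_\ell$ are disjoint and relatively open, and their union is $\mathcal D\setminus\mathcal B_0$. Hence a connected subset of $\mathcal D$ that misses $\mathcal B_0$ lies in a single $U_\ell$.

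**Lemma A.1 (A connected set containing the boundary).** *The set $\mathcal B_0$ has at most $k_0^2$ components, each of positive diameter. There is a compact connected set $\Gamma$ with $\mathcal B\subseteq\Gamma\subseteq\mathcal D$ and length at most $C(C_{\mathcal B}+k_0^2)$.*

*Proof.* Every true region is connected by Assumption 1(3). Fix $\ell$. The set $\bigcup_{\ell'\ne\ell}D_{\ell',0}$ has at most $k_0-1$ components. They are closed, and each meets $D_{\ell,0}$ because $\mathcal D$ is connected.

Let $E$ be one of them, and let $E'$ be the union of $D_{\ell,0}$ with the others. The square is unicoherent: if two closed connected subsets cover it, their intersection is connected. Thus $E\cap E'=E\cap D_{\ell,0}$ is connected. The union of these sets over $E$ and $\ell$ is $\mathcal B_0$, which bounds the number of components.

A singleton component would be an isolated point of $\mathcal B_0$. A punctured neighborhood of it in $\mathcal D$ would lie in one $U_\ell$. The point would then be isolated in another true region, which is impossible for a connected set of positive area.

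The covering bound gives $\mathcal B_0$ length at most $2C_{\mathcal B}$. To obtain $\Gamma$, add to $\mathcal B$ a segment from each component of $\mathcal B_0$ to $\partial\mathcal D$. ∎

We use the following theorem of Jones (1990). If $\Gamma\subset\mathbb R^2$ is compact and connected, then
$$
\sum_Q\frac{w_\Gamma(3Q)^2}{\operatorname{side}(Q)}\le C\operatorname{length}(\Gamma). \tag{4}
$$
The sum is over all dyadic squares, $3Q$ is the concentric triple of $Q$, and $w_\Gamma(3Q)$ is the least width of a strip containing $\Gamma\cap3Q$.

*Proof of Proposition 1.* Call $f$ *near* if $f^*$ meets $\mathcal B$. The covering bound shows that there are at most $CK$ near squares, so $b(K)^2\le CK\sum_fw(f)^2$. The dyadic square $Q\supset f$ of side $8/K$ satisfies $f^*\subset3Q$ and contains at most 64 squares $f$. Writing $b_j=b(2^j)$, we obtain from (4)
$$
\sum_{j\ge0}b_j^2<\infty .
$$

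(1) Put $\kappa=1-2/p$ and $y_m=\max\{\sqrt n\,r_n:4^m\le n<4^{m+1}\}$. If $i\ge0$ and $m\ge2i+1$, then $K=2^{m-i}$ belongs to $\mathbb K_n$ for all these $n$. Hence
$$
y_m\le2^{i+1}b_{m-i}+2^{-i\kappa}.
$$
Letting $m\to\infty$ and then $i\to\infty$ gives $y_m\to0$.

The same bound shows that $y_m>3\cdot2^{-i\kappa}$ forces either $m\le2i$ or $b_{m-i}>2^{-i(1+\kappa)}$. Since $(y_m)$ is bounded and $\kappa q=2(1+\kappa)$,
$$
\begin{aligned}
\sum_my_m^q&\le C\sum_{i\ge0}2^{-i\kappa q}\,\#\{m:y_m>3\cdot2^{-i\kappa}\}\\
&\le C+C\sum_j\sum_{i\ge0}4^{-i(1+\kappa)}\mathbf 1\{b_j>2^{-i(1+\kappa)}\}\\
&\le C+C\sum_jb_j^2<\infty .
\end{aligned}
$$
The sum of $1/n$ over $[4^m,4^{m+1})$ is bounded, which proves (1).

(2) For $4^m\le n<4^{m+1}$, put $\bar r_n^4=\sum_{m'\ge m}16^{-m'}y_{m'}^4$. This defines a nonincreasing majorant, and $\sum_nn\bar r_n^4\le C\sum_my_m^4$. By Kronecker's lemma,
$$
\frac1{\log N}\sum_{n\le N}\frac1n\,(\sqrt n\,r_n)^4\log n\longrightarrow0 .
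$$
Markov's inequality gives the statement on logarithmic density.

(3) Two of the arcs can meet the same $f^*$ only within distance $C/K$ of a common endpoint. This concerns $O(1)$ squares, each with $w(f)\le C/K$. For every other near square, $\mathcal B\cap f^*$ lies within $CK^{-\beta}$ of a tangent line. Thus $b(K)\le CK^{1-\beta}$. Take $K\asymp n^{1/(1+\beta)}$ in (3). ∎

## B Preliminaries for the proof of Theorem 1

### B.1 Spatial comparator

**Lemma B.1 (Comparator).** *There is $\omega^\star\in\Omega_n$, with resolution $K$ and regions $D_1^\star,\dots,D_{k_0}^\star$, such that*
$$
n\sum_\ell|D_\ell^\star\setminus D_{\ell,0}|+t_KL(\omega^\star)\le Cnr_n .
$$

*Proof.* Let $K$ attain the minimum in (3). Put $h=1/K$ and $R=n/(K^2t_K)\in[1,\sqrt n]$. If $k_0=1$, the configuration with one class suffices, so assume $k_0\ge2$. For each near square $f$, choose a thinnest strip
$$
\Sigma_f=\{|g_f|\le w(f)/2\}\supseteq\mathcal B\cap f^*,
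$$
where $g_f$ is affine with unit gradient.

*Step 1: connected classes.* Call a vertex *deep* if its distance from $\mathcal B_0$ is at least $2h$. Each $U_\ell$ contains a deep vertex. Once $2h\le c_\ell$, any two deep vertices of $U_\ell$ are joined by a path at distance at least $2h$ from $\mathcal B_0$. The squares meeting that path lie in $U_\ell$.

Consequently, all deep vertices of $U_\ell$ lie in one component $V_\ell$ of the graph formed by the vertices and edges contained in $U_\ell$. Call the vertices of $\bigcup_\ell V_\ell$ *anchored*. Starting from the sets $V_\ell$, repeatedly give an unassigned vertex the class of an assigned neighbor. This produces a partition $\sigma$ into $k_0$ connected classes.

*Step 2: a corner $v$ of a near square $f$ is anchored if $v\notin\Sigma_f$.* In some coordinate direction from $v$, the function $|g_f|$ increases at rate at least $1/\sqrt2$. Follow three edges in that direction to a point $v'$. This segment lies in $f^*\setminus\Sigma_f$, so it misses $\mathcal B$. It therefore stays in $\mathcal D$ and in one $U_\ell$. The vertex $v'$ is at distance at least $3h/\sqrt2>2h$ from $\Sigma_f$, and at least $5h$ from the complement of $f^*$. Hence $v'$ is deep and $v$ is anchored.

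*Step 3: cut edges meet the strips.* Let $e$ be a cut edge. If both endpoints are anchored, choose $z_e\in e\cap\mathcal B_0$, which is nonempty. Otherwise let $z_e$ be an unanchored endpoint. In either case $z_e$ is within $2h$ of $\mathcal B_0$, so every square $f\supset e$ is near. Moreover $z_e\in\Sigma_f$, by the definition of the strip in the first case and by Step 2 in the second. In particular $|\partial\sigma|\le CK$.

*Step 4: neighboring strips agree.* Suppose $f$ and $f'$ share a cut edge $e$. Choose $u\in\mathcal B_0$ within $2h$ of $e$. By Lemma A.1, for large $K$ there is $u'\in\mathcal B_0$ with $\|u-u'\|=h$. Both points lie in $\Sigma_f\cap\Sigma_{f'}$.

Let $g$ be a signed distance from the line through $u,u'$. The component of $\nabla g_f$ along this line has absolute value at most $w(f)/h$. For a suitable sign, therefore, $\|\nabla g_f\pm\nabla g\|\le\sqrt2\,w(f)/h$. Since $|g_f(u)|\le w(f)/2$, we obtain $|g_f\pm g|\le Cw(f)$ on $f\cup f'$. The same reasoning applies to $f'$, so
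$$
\min_\pm\max_{f\cup f'}|g_f\pm g_{f'}|\le C\{w(f)+w(f')\}. \tag{5}
$$

*Step 5: marks.* For each cut edge $e$, choose a square $f(e)\supset e$. Write $(R/h)g_{f(e)}$ in lattice coordinates with origin at an endpoint of $e$, and round its three coefficients to integers. The result $a_e$ is within 2 of $(R/h)g_{f(e)}$ on each square containing $e$. It is a valid mark because $\max_{\mathcal D}|a_e|\le CRK\le n^2$.

Let $\bar w(f)$ be the sum of $w$ over $f$ and the squares sharing an edge with it. By (5), two cut edges of $f$ have bending at most $C(R/h)\bar w(f)+4$. Thus $L\le C\{K+RKb(K)\}$, and
$$
t_KL\le C\{Kt_K+nb(K)/K\}=Cnr_n .
$$

*Step 6: misclassified area.* The point $z_e$ is within $h/n\le h/R$ of the trimmed edge. The minimality of $x_e$ therefore gives $|g_{f(e)}(x_e)|\le w(f(e))/2+5h/R$. By (5), for every cut edge $e$ of a square $f$,
$$
|g_f(x_e)|\le\varrho_f:=C\bar w(f)+5h/R,
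$$
where we take $C\ge1$. By convexity, $I(\omega^\star)\cap f\subseteq\{|g_f|\le\varrho_f\}$ for every near square $f$.

Each of the convex sets $f\cap\{\pm g_f>\varrho_f\}$ misses both $I(\omega^\star)$ and $\mathcal B_0$. If it is nonempty, it contains a corner of $f$, and that corner is anchored by Step 2. The whole set is then correctly classified. So the misclassified area in $f$ is at most $2\sqrt2\,h\varrho_f$.

A square that is not near has deep corners and is correctly classified. The total misclassified area is therefore at most
$$
C\{b(K)/K+1/(KR)\}=Cr_n .
$$
Finally, Proposition 1 gives $L(\omega^\star)=o(\sqrt n)$ and $|D_\ell^\star|\ge a_{\min}/2$. Hence $\omega^\star\in\Omega_n$. ∎

### B.2 Spatial prior and counting bounds

**Lemma B.2 (Kraft inequality).** *For an absolute constant $C_0\ge1$, we have $\sum_\omega\exp\{-C_0L(\omega)\}\le1$.*

*Proof.* Call two edges adjacent if they lie on a common square. Each edge is adjacent to at most six others.

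We first show that $\partial\sigma$ has at most $k-1$ components for this adjacency. Number the classes, and take a spanning tree $T$ containing exactly $k-1$ cut edges. For a component $E'$, assign the value $\{\sigma(v)-\sigma(u)\}\mathbf 1\{uv\in E'\}$ to the oriented edge $uv$. These values sum to zero around every square, since $E'$ contains all or none of its cut edges. They therefore sum to zero around every cycle. If $T$ missed $E'$, the fundamental cycle of an edge of $E'$ would contain exactly one nonzero value. Thus every component meets $T$, as required.

The set $\partial\sigma$ determines $\sigma$. We sum over one marked component of size $m$, using a root and a spanning tree of its adjacency graph.

* There are at most $4n$ choices of root edge.
* Depth-first traversal gives at most $36^m$ connected sets of size $m$ containing that root.
* The root mark has at most $27n^6$ values.
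* Given its parent's mark, any other mark is determined by a sign and a vector $z\in\mathbb Z^3$ whose norm $\|z\|_\infty$ is at most the bending between the two edges. Here $z$ lists the values of their sum or difference at three corners of the common square.

Put $A=2\sum_{z\in\mathbb Z^3}\exp(-\|z\|_\infty)$. For large $C_0$, one component contributes at most
$$
108n^7\sum_{m\ge1}\{36A\exp(-C_0)\}^m\le108n^7 .
$$
The full sum is at most $\sum_{K\in\mathbb K_n}\sum_{k\ge1}k(108n^7)^k\exp(-C_0kK)$. This tends to zero because $K\ge n^{1/4}$. ∎

Bounds on tree probabilities that are exponential in the number of cut edges appear in Procaccia and Tucker-Foltz (2022). We include a short proof of the version needed here.

**Lemma B.3 (Tree mass).** *For every configuration, $Q_K(\sigma)/k!\ge\exp\{-4L(\omega)\}$.*

*Proof.* Choose a set $F$ of $k-1$ cut edges that connect the classes, and put $E'=\partial\sigma\setminus F$. Spanning trees avoiding $E'$ exist. Each contains $F$ and yields $\sigma$ when $F$ is deleted.

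Let $B$ be the signed edge–square incidence matrix. Its columns form a basis of the cycle space, and $B^\top B\preceq8I$. By the transfer-current theorem (Burton and Pemantle, 1993), the probability that a uniform spanning tree avoids $E'$ is the principal minor on $E'$ of the projection $B(B^\top B)^{-1}B^\top$.

This probability is positive, so the rows $B_{E'}$ are linearly independent. The positive integer $\det(B_{E'}B_{E'}^\top)$ is then at least one. As the projection dominates $BB^\top/8$, the probability is at least $8^{-|E'|}$. Hence
$$
Q_K(\sigma)/k!\ge8^{-|\partial\sigma|}(K+1)^{-4k}\ge\exp(-4L).\qquad∎
$$

### B.3 A uniform high-probability response event

For $A\subseteq\mathcal D$, write $N(A)=\#\{i:s_i\in A\}$ and $S(A)=\sum_{s_i\in A}Z_i$. Almost surely no location lies on $\mathcal B_0$ or on any of the finitely many sets $I(\omega)$.

**Lemma B.4 (Counts and residual sums).** *There are events $\mathcal E_n$ with $P_0(\mathcal E_n)\to1$ on which the following bounds hold. For every $\ell$, $\|S(U_\ell)\|^2\le n\log n$. For every configuration $\omega$, every cell $A=D_j\cap U_\ell$ and every $t\in[t_K,n]$,*
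$$
cn|A|-CL(\omega)\le N(A)\le C\{n|A|+L(\omega)\}, \tag{6}
$$
$$
\|S(A)\|\le C\{n|A|/t+tL(\omega)\}. \tag{7}
$$

*Proof.* The first bound follows from Chebyshev's inequality. A binomial variable $N$ satisfies
$$
P(N>2EN+y)\le\exp(-y),\qquad P(N<EN/2-y)\le\exp(-y).
$$
Take $y=(C_0+1)L(\omega)$. Since $L\ge kn^{1/4}$, Lemma B.2 permits a union bound over all configurations, even with $Ck\log n$ events for each. This proves (6). In (7), we may round $t$ up to a power of two.

*Exponential moments.* Condition on the locations and apply Chernoff's bound with $\theta=1/(b_Xt)$ to each signed coordinate of $S(A)$. Outside probability $2d\exp(-y)$,
$$
\|S(A)\|\le C\{N(A)/t+ty\}.
$$
The same union bound and (6) give (7).

*Finite moments: truncation.* The variable $Z_i\mathbf 1\{\|Z_i\|\le t\}$ has conditional mean of norm at most $\nu_pt^{1-p}\le\nu_p/t$. After centering, it is bounded by $2t$ and has bounded variance. Its signed coordinates thus have moment generating function at most $\exp(C/t^2)$ at $1/(2t)$. The preceding argument proves (7) for the truncated residuals.

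With probability tending to one, $\max_i\|Z_i\|\le u_n:=n^{1/p}\log n$. Put $N_u(A)=\#\{i:s_i\in A,\ \|Z_i\|>u\}$. It remains to bound
$$
\sum_{s_i\in A}\|Z_i\|\mathbf 1\{\|Z_i\|>t\}\le2\sum_uuN_u(A), \tag{8}
$$
where $u$ ranges over the powers of two in $[t,u_n]$.

*Finite moments: connected families of boxes.* For each power of two $u\in[1,u_n]$, tile $\mathcal D$ by closed boxes of side $1/m_u$, where $m_u=\lceil\sqrt n\,u^{-p/2}\rceil$. Let $\xi$ be a fixed family of these boxes, with union $G$. Conditioning first on the locations gives
$$
E_0\exp\{N_u(G)\}\le\exp(2\nu_pp_{\max}nu^{-p}|G|)\le\exp(C|\xi|).
$$
At most $4n\cdot64^m$ families of size $m$ have connected union. Hence, with probability tending to one,
$$
N_u(G)\le C(|\xi|+\log n)
$$
for all such families and all $u$.

The set $I(\omega)$ has length at most $C|\partial\sigma|/K$. By the proof of Lemma B.2, it has at most $k-1$ components. Joining them to $\Gamma$ by segments gives a compact connected set $\Gamma_\omega\supseteq\partial A\cup\partial\mathcal D$ whose length $\Lambda$ satisfies $4\le\Lambda\le CL/K$.

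Every disc of radius $1/(2m_u)$ centered on $\Gamma_\omega$ contains at least $1/(2m_u)$ of its length. Thus $\Gamma_\omega$ meets at most $C\Lambda m_u$ boxes.

Let $\xi$ be the family of boxes meeting the connected set $\bar A\cup\Gamma_\omega$. Each such box either meets $\Gamma_\omega$ or lies in $A$. So $|\xi|\le m_u^2|A|+C\Lambda m_u$, and
$$
N_u(A)\le C\{n|A|u^{-p}+\Lambda\sqrt n\,u^{-p/2}+\Lambda\log n\}.
$$
Because $p>2$, summing in (8) gives at most
$$
C\{n|A|t^{1-p}+\Lambda\sqrt n\,t^{1-p/2}+\Lambda n^{1/p}\log^2n\}.
$$
For $t\ge t_K$ we have $\sqrt n\,t^{-p/2}\le K$. Also $Kt\ge n^{1/p}K^{1-2/p}\ge n^{1/p}\log^2n$. The last display is therefore at most $C\{n|A|/t+\Lambda Kt\}$, which proves (7). ∎

## C Proof of Theorem 1

We work on $\mathcal E_n$. For $\omega\in\Omega_n$, write $A_{j\ell}=D_j\cap U_\ell$, $N_{j\ell}=N(A_{j\ell})$ and $S_{j\ell}=S(A_{j\ell})$. Let $\bar X_j$ be the centroid of $C_j$.

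### C.1 Uniform centroid control

By the definition of $\Omega_n$, (6), and (7) with $t=n^{1/4}$,
$$
|C_j|\ge cn^{4/5},\qquad\|S_{j\ell}\|\le Cn^{3/4}\log n. \tag{9}
$$
Uniformly in $\omega$, each $\bar X_j$ is therefore within $o(1)$ of the convex hull of the centers. In particular $\bar X_j\in\mathcal K$.

Let $\iota(j)$ index a true center nearest to $\bar X_j$, and define the mismatch area
$$
\mathsf m(\omega)=\sum_j\sum_{\ell\ne\iota(j)}|A_{j\ell}| .
$$
If $\mathsf m<a_{\min}/2$, then $\iota$ is onto. When also $k=k_0$, we relabel the regions so that $\iota$ is the identity.

### C.2 Collapsed-score bounds

Define the centered log score
$$
\Psi(\omega)=\sum_j\log M_\tau(C_j)+\tau\sum_iD_\Phi\{X_i,\mu_0(s_i)\}.
$$

**Proposition C.1.** *On $\mathcal E_n$, the following bounds hold uniformly over $\Omega_n$.*

1. *$\Psi(\omega)\le-cn\mathsf m+Ckn^{3/4}\log n$.*
2. *If $k=k_0$ and $\mathsf m<a_{\min}/2$, then $\Psi(\omega)\le-cn\mathsf m+C_1t_KL(\omega)$.*
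3. *$\Psi(\omega^\star)\ge-Cnr_n$.*

*Proof.* For $\mu=(\mu_1,\dots,\mu_k)$, the excess Bregman loss over the true field is
$$
\Delta(\mu)=\sum_{j,\ell}\Big\{N_{j\ell}D_\Phi(\mu_{\ell,0},\mu_j)-\big\langle\nabla\Phi(\mu_j)-\nabla\Phi(\mu_{\ell,0}),S_{j\ell}\big\rangle\Big\}.
$$
By (1), it is minimized at $\bar X=(\bar X_j)$, and
$$
\Psi=-\tau\Delta(\bar X)+\sum_j\log\int\exp\{-\tau|C_j|D_\Phi(\bar X_j,\mu)\}\,q_0(\mu)\,d\mu .
$$
Each integral is at most one. Restricting it to the ball of radius $\rho/\sqrt n$ about $\bar X_j$ shows that it is at least $cn^{-d/2}$, as in Proposition 1 of BS.

Put $d_{j\ell}=\|\bar X_j-\mu_{\ell,0}\|$. The Hessian bounds on the convex set $\mathcal K$ give
$$
\Delta(\bar X)\ge\sum_{j,\ell}\Big\{\frac{h_\Phi}2N_{j\ell}d_{j\ell}^2-\bar h_\Phi d_{j\ell}\|S_{j\ell}\|\Big\}. \tag{10}
$$
All $d_{j\ell}$ are bounded, and $d_{j\ell}\ge\delta_0/2$ when $\ell\ne\iota(j)$. Part (1) now follows from (6) and (9).

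In part (2), $|A_{\ell\ell}|\ge a_{\min}/2$, so $N_{\ell\ell}\ge cn$. Also $S_{\ell\ell}=S(U_\ell)-\sum_{j\ne\ell}S_{j\ell}$, and completing the square gives
$$
\frac{h_\Phi}2N_{\ell\ell}d_{\ell\ell}^2-\bar h_\Phi d_{\ell\ell}\|S(U_\ell)\|\ge-C\|S(U_\ell)\|^2/n\ge-C\log n .
$$
Using (6), (7) and $\log n\le L$ in (10), we obtain for every $t\in[t_K,n]$
$$
\Delta(\bar X)\ge c\sum_{j\ne\ell}N_{j\ell}-C\sum_{j\ne\ell}\|S_{j\ell}\|-C\log n\ge(c-C/t)\,n\mathsf m-CtL .
$$
Take $t$ to be a sufficiently large constant multiple of $t_K$.

For part (3), evaluate $\Delta$ for $\omega^\star$ at $\mu_j=\mu_{j,0}$, with the labels of Lemma B.1. The diagonal terms vanish. By (6), (7) with $t=t_K$, and Lemma B.1,
$$
\Delta(\bar X)\le C\sum_{j\ne\ell}(N_{j\ell}+\|S_{j\ell}\|)\le Cnr_n .
$$
The integration terms are absorbed because $nr_n\ge n^{1/4}$. ∎

### C.3 Completion of the proof

Set $\gamma_0=C_0+C_1+1$, which has the stated dependence. Since $\Pi_{\tau,n}(\omega)\le\Pi_{\tau,n}(\omega)/\Pi_{\tau,n}(\omega^\star)$, Lemmas B.1 and B.3 and Proposition C.1(3) give, for $x\ge\gamma r_n$,
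$$
\log\Pi_{\tau,n}(\omega)\le C_2nx+(k-k_0)\log\lambda_n-\gamma t_KL(\omega)+\Psi(\omega). \tag{11}
$$
For a constant $M_1$ chosen below, define the good class
$$
\Omega_n(x)=\{\omega\in\Omega_n:\ k=k_0,\ \ \mathsf m<a_{\min}/2,\ \ n\mathsf m+t_KL\le M_1nx\}.
$$
We claim that every other $\omega\in\Omega_n$ satisfies
$$
\log\Pi_{\tau,n}(\omega)\le-nx-C_0L(\omega). \tag{12}
$$
Recall that $nx\le n^{3/4}$. There are three cases.

*Overfitted partitions.* If $k>k_0$, then $k\le(k_0+1)(k-k_0)$. Proposition C.1(1) and $\log\lambda_n^{-1}\ge n^{4/5}$ bound (11) by $-n^{4/5}/2-C_0L$.

*Macroscopic errors.* Suppose $k\le k_0$ and $\mathsf m\ge a_{\min}/2$. This includes every partition with $k<k_0$. Proposition C.1(1) and $\log\lambda_n^{-1}=o(n)$ bound (11) by $-cn-C_0L$.

*Boundary errors.* In the remaining case, $k=k_0$, $\mathsf m<a_{\min}/2$ and $n\mathsf m+t_KL>M_1nx$. Proposition C.1(2) bounds (11) by
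$$
C_2nx-cn\mathsf m-t_KL-C_0L .
$$
This gives (12) if $M_1\ge(C_2+1)/\min(c,1)$.

Summing (12) with Lemma B.2 yields
$$
\Pi_{\tau,n}\{\Omega_n(x)\}\ge1-\exp(-nx). \tag{13}
$$
On $\Omega_n(x)$ we have $\epsilon(\pi,\pi_0)\le2\mathsf m\le2M_1x$. By (6), also
$$
\epsilon_n\le\frac2n\sum_{j\ne\ell}N_{j\ell}\le C(\mathsf m+L/n)\le CM_1x.\qquad∎
$$

## D Proof of Theorem 2

By (13), it suffices to prove both assertions conditionally on $\omega$, uniformly over data in $\mathcal E_n$ and $\omega\in\Omega_n(\gamma r_n)$. Consider any sequence of such data and configurations. Matching by overlap agrees with $\iota$ for large $n$.

By (6) and (7), $\sum_{j\ne\ell}(N_{j\ell}+\|S_{j\ell}\|)=O(nr_n)$. Therefore
$$
|C_\ell|=n_\ell+O(nr_n),\qquad|C_\ell|(\bar X_\ell-\mu_{\ell,0})=S(U_\ell)+O(nr_n).
$$
We also have $n_\ell\ge cn$ and $n_\ell(\bar X_{\ell,0}-\mu_{\ell,0})=S(U_\ell)=O(\sqrt{n\log n})$. Proposition 1 now gives
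$$
\bar X_\ell-\bar X_{\ell,0}=O(r_n)=o(n^{-1/2}). \tag{14}
$$

Given $\omega$, the representatives are independent. By (1), the variable $z=\sqrt{n_\ell}(\mu_\ell-\bar X_\ell)$ has unnormalized density
$$
\exp\big\{-\tau|C_\ell|\,D_\Phi(\bar X_\ell,\bar X_\ell+z/\sqrt{n_\ell})\big\}\,q_0(\bar X_\ell+z/\sqrt{n_\ell}).
$$
This converges pointwise to $q_0(\mu_{\ell,0})\exp(-\tau\langle z,H_\ell z\rangle/2)$. On $\|z\|\le\rho\sqrt{n_\ell}$ it is bounded by $C\exp(-c\|z\|^2)$. Its integral over the complement is at most $n^{d/2}\exp(-cn)$, by Assumption 2(3). It therefore converges in $L^1$, and so does the normalized density. By (14) and the continuity of translations in $L^1$, we may center at $\bar X_{\ell,0}$ instead.

In particular, $\|\mu_\ell-\mu_{\ell,0}\|^2\le C(\log n)/n=o(r_n)$ for all $\ell$, with posterior probability tending to one. On that event the field-loss integrand is $o(r_n)$ on the correctly classified set. It is bounded on the remaining set, whose area is $O(r_n)$. ∎

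## E Proof of Theorem 3

### E.1 Verification of the assumptions

Only the path condition needs comment. A point above the graph of $g$ has the same distance from the graph as from $\{(x,y):0\le x\le1,\ y\le g(x)\}$. Downward translations map this set into itself, so moving the point upward does not decrease that distance.

Two points of the upper region can thus be joined by moving up to the top side, along it, and down again. The top side is at distance at least $1/4$ from the graph. The lower region is symmetric, so $c_\ell=1/4$ suffices.

### E.2 A random boundary

We superpose independent perturbations at all scales, as is usual for individual lower rates (Antos et al., 2000). Monotonicity and the summability assumption give $\sum_m(2^m\varepsilon_{4^m})^4<\infty$. Choose $\alpha_m\ge1/m$ such that
$$
\sum_m\alpha_m^4<\infty,\qquad\frac{\alpha_m}{2^m\varepsilon_{4^m}}\to\infty .
$$
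Put $h_m=\alpha_m2^{-m}$ and $J_m=\lceil64\alpha_m2^m\rceil$. Divide $[0,1]$ into $J_m$ equal intervals. On each interval, let $g_m$ be a symmetric tent of height $h_m$ multiplied by a uniform random sign. All signs are independent. Define
$$
g=\tfrac12+\sum_{m\ge m_0}g_m .
$$

For large $m$ we have $|g_m'|=2h_mJ_m\le130\alpha_m^2$ almost everywhere. Choose $m_0$ so that $\sum_{m\ge m_0}h_m\le1/4$ and $\sum_{m\ge m_0}\|g_m'\|_2^2\le1/2$. The derivative of each partial sum then has expected squared $L^2$ norm at most $1/2$.

By Fatou's lemma and Markov's inequality, the lower limit of these squared norms is at most one with probability at least $1/2$. Length is lower semicontinuous under uniform convergence, so $g\in\mathcal G$ on this event.

### E.3 Estimation of one scale

Let $4^m\le n<4^{m+1}$ with $m\ge m_0$, so that $J_m\ge16nh_m$. Condition on all signs except the vector $\xi\in\{\pm1\}^{J_m}$ at scale $m$. Write $\pi_\xi$ and $P_\xi$ for the resulting partition and data law. If $d_H$ denotes Hamming distance, then
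$$
\epsilon(\pi_\xi,\pi_{\xi'})=2h_m\,d_H(\xi,\xi')/J_m .
$$
Let $\hat\xi$ minimize $\epsilon(\hat\pi_n,\pi_{\xi'})$ over $\xi'$. By the triangle inequality, $\epsilon(\hat\pi_n,\pi_\xi)\le h_m/4$ implies $d_H(\hat\xi,\xi)\le J_m/4$.

Let $Q$ be the data law for the boundary $g-g_m$. It does not depend on $\xi$. Under $Q$, with $\xi$ uniform, Hoeffding's inequality bounds the probability of $d_H(\hat\xi,\xi)\le J_m/4$ by $\exp(-J_m/8)$.

The mean fields of $P_\xi$ and $Q$ differ by one on a set of area $h_m/2$. Hence
$$
E_Q(dP_\xi/dQ)^2=\{1+(\mathrm e-1)h_m/2\}^n\le\exp(nh_m).
$$
The Cauchy–Schwarz inequality, followed by averaging over the other signs, gives
$$
E\,P_g\{\epsilon(\hat\pi_n,\pi_g)\le h_m/4\}\le\exp(nh_m/2-J_m/16)\le\exp(-J_m/32),
$$
where the outer expectation is over $g$.

Since $J_m\ge64\cdot2^m/m$, these bounds are summable over $n$. The probabilities on the left therefore tend to zero for almost every $g$, and in particular for some $g\in\mathcal G$. Finally, $h_m/\varepsilon_n\ge h_m/\varepsilon_{4^m}\to\infty$. ∎

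## F Proof of Theorem 4

In this section the vertices are the $K^2$ square blocks, $T$ is their uniform spanning tree, and $\Pr$ is the prior of BS. We use the following standard facts. The first three are in Lyons and Peres (2016, Chapters 4 and 10), and the last two in Lawler and Limic (2010, Chapter 6).

* **Wilson's algorithm.** A uniform spanning tree is generated by successively adding loop-erased random walks, each stopped when it hits the tree already built.
* **Duality.** In a planar graph, the edges dual to those outside a uniform spanning tree form a uniform spanning tree of the dual graph.
* **Monotonicity.** Identifying vertices makes the edge set of a uniform spanning tree stochastically smaller.
* **Beurling's estimate.** Given a lattice path from $u$ to distance $R$, a simple random walk from $v$ reaches distance $R$ from $u$ before hitting the path with probability at most $C(\|u-v\|/R)^{1/2}$.
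* **Harnack's inequality.** The values of a nonnegative harmonic function on a lattice disc are comparable, up to an absolute constant, on the concentric disc of half the radius.

### F.1 Small-ball bounds

**Lemma F.1 (Upper bound).** *Every block partition satisfies $\epsilon(\pi,\pi_0)\ge1/(2K)$. For all sufficiently small $\varepsilon$, all $K$ and all $k\le k_{\max}$,*
$$
\Pr\{\epsilon(\pi,\pi_0)\le\varepsilon\mid K,k\}\le\exp(-c/\varepsilon).
$$

*Proof.* We have
$$
\epsilon(\pi,\pi_0)\ge\sum_j\min(|D_j\cap D_{1,0}|,|D_j\cap D_{2,0}|).
$$
Each of the $K$ diagonal blocks contributes $1/(2K^2)$ to this lower bound, which proves the first assertion. Likewise, two blocks that are mirror images in the diagonal contribute $K^{-2}$ if they lie in the same region.

We may now assume $\varepsilon\ge1/(2K)$. Let $A$ be a large absolute integer, and put $w=\lceil65AK\varepsilon\rceil$ and $J=\lfloor K/(Aw)\rfloor$. For small $\varepsilon$,
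$$
J\ge K/(2Aw)\ge c/\varepsilon\ge8k_{\max}.
$$
Place $J$ disjoint boxes of $Aw\times Aw$ vertices along the diagonal. In each, choose $w^2$ disjoint mirror pairs within lattice distance $3w$ of its center. Let $E_i$ be the set of edges inside box $i$, and let $Y_i$ count its chosen pairs that are connected in $T\cap E_i$.

Given $T\setminus E_i$, the set $T\cap E_i$ is a uniform spanning tree of the box with some border vertices identified. It stochastically dominates the tree with the entire border identified.

Generate the latter by Wilson's algorithm rooted at the border, starting with the two vertices of a chosen pair. By Beurling's estimate, for large $A$ the second walk hits the first branch before the border with probability at least $1/2$. Since $Y_i$ is increasing in the edge set, $E(Y_i\mid T\setminus E_i)\ge w^2/2$. As $Y_i\le w^2$, it follows that
$$
\Pr(Y_i\ge w^2/4\mid T\setminus E_i)\ge1/3 .
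$$

The number of boxes with $Y_i\ge w^2/4$ thus dominates a binomial variable with parameters $J$ and $1/3$. Outside probability $\exp(-cJ)$ there are at least $J/4$ such boxes, and at least $J/8$ of them contain no deleted edge. In that case
$$
\epsilon(\pi,\pi_0)\ge\frac{Jw^2}{32K^2}\ge\frac{w}{64AK}>\varepsilon.\qquad∎
$$

**Lemma F.2 (Lower bound).** *Let $\sqrt n\le K\le\exp(\sqrt n)$. Given $K$ and $k=2$, with prior probability at least $\exp(-C\sqrt n)$ the partition agrees with $\pi_0$ outside the band $\{|x-y|\le3/\sqrt n\}$.*

*Proof.* Rescale the domain to $[0,K]^2$ and put $w=\lceil2K/\sqrt n\rceil$, so that $2\le w\le3K/\sqrt n$. The dual graph is the lattice of block corners with the border identified to one vertex.

Let $\varphi(z)$ be the probability that a walk from $z$ first reaches the border on the top or right side, without having left $\{|x-y|\le w\}$. This function is harmonic at the nodes of the band that are off the border, and $\varphi(K-1,K-1)\ge1/2$.

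In particular, it is harmonic on a disc about $(i,i)$ of radius comparable to $\min(i,K-i,w)$. A chain of $O(K/w+\log K)=O(\sqrt n)$ such discs joins $(K-1,K-1)$ to $(1,1)$. Apply Harnack's inequality along the chain. At bounded radii, use instead that $\varphi(z)\ge\varphi(z')/4$ whenever $\varphi$ is harmonic at $z$ and $z'$ is a neighbor. This gives $\varphi(1,1)\ge\exp(-C\sqrt n)$.

By Wilson's algorithm, with at least this probability the dual tree joins $(1,1)$ to the top or right side within the band. The dual edge from $(1,1)$ to $(0,1)$ is then absent, so the primal edge crossing it belongs to $T$. That primal edge is deleted with probability at least $K^{-2}\ge\exp(-2\sqrt n)$. The resulting interface consists of the dual edge and the dual branch. It lies in the band and separates the two triangles outside it. ∎

### F.2 Completion of the proof

We compare prior masses, following the method of Castillo (2008). Because the residual variance is $1/\tau$, the generalized posterior is an ordinary, correctly specified posterior.

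Let $\mathcal A_n=\{\epsilon(\pi,\pi_0)\le c_*n^{-1/2}\}$ with $c_*\le1/2$, and put $v_n=\Pr(K\ge\sqrt n,\ k=2)$. The event $\mathcal A_n$ requires $K\ge\sqrt n$ and $k\ge2$. Since $\lambda_n\le1$, we have $\Pr(k\mid K)\le\Pr(k=2\mid K)$ for every $k\ge2$. Lemma F.1 gives
$$
\Pr(\mathcal A_n)\le k_{\max}v_n\exp(-c\sqrt n/c_*).
$$
We may assume $v_n>0$, as otherwise there is nothing to prove.

Let $\mathcal N_n$ be the event that $k=2$, the partition is as in Lemma F.2, and both representatives are within $n^{-1/2}$ of their true values. Then $\Pr(\mathcal N_n)\ge v_n\exp(-C\sqrt n)$. For parameters in $\mathcal N_n$, the log-likelihood ratio of one observation has mean and second moment $O(n^{-1/2})$.

By Jensen's and Chebyshev's inequalities (Ghosal et al., 2000, Lemma 8.1), the prior integral of the likelihood ratio is therefore at least $v_n\exp(-C'\sqrt n)$ with probability tending to one. The expectation of its integral over $\mathcal A_n$ is $\Pr(\mathcal A_n)$. Consequently,
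$$
E_0\,\Pi^{\mathrm{BS}}_{\tau,n}(\mathcal A_n)\le o(1)+k_{\max}\exp\{(C'-c/c_*)\sqrt n\}.
$$
The constants $C'$ and $c$ do not depend on $c_*$. Choosing $c_*<c/C'$ completes the proof. ∎
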